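# A FULL-STEP METHOD WITH POLYLOGARITHMICALLY MANY ITERATIONS FOR GAUSSIAN HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS, AND THE NUMBER OF THEIR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the horizontal linear complementarity problem of order $n$ whose matrices have independent standard Gaussian entries and whose right-hand side makes the all-ones vector feasible. The matrices form a $P_*(\kappa)$-pair with probability at most $2^{-n}$. Nevertheless, three statements hold with probability tending to one. A randomized full-step method, guided by the curve shortening flow, finds a feasible point with gap at most $1/n$ in $O(\log^9 n)$ iterations. Restarts of a variant find an exact solution in quasi-polynomially many real operations. The number of solutions is $\exp((\alpha_*+o(1))n)$, with an explicit constant $\alpha_*\approx0.199$.

**Keywords.** Average-case complexity; Curve shortening flow; Full-step method; Horizontal linear complementarity problem.

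## 1. INTRODUCTION

For $Q,R\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) is the system
$$Qx+Rs=q,\qquad xs=0,\qquad (x,s)\ge0, \tag{P}$$
with the product taken coordinatewise. Zhang, Zhong, Wu and Zhu [1] analyzed a full-Newton step method for (P) when $\{Q,R\}$ is a $P_*(\kappa)$-pair, that is, when $Qx+Rs=0$ implies $x^Ts+4\kappa\sum_i\max\{x_is_i,0\}\ge0$.

Their Example 4.3 does not impose this assumption. It draws $Q$ and $R$ at random and starts from the all-ones vector $\mathbf e$, and the reported iteration counts grow very slowly with $n$. This suggests a question. *Does such a problem have solutions, and can a few full steps solve it?* No distribution is specified in [1]. We take independent standard Gaussian entries and $q=Q\mathbf e+R\mathbf e$.

Interior-point theory does not answer the question. The classical bounds [2] and their recent improvements by E.-Nagy and Végh [3] and by Ma, Végh and Vladu [4] need a finite $\kappa$. The method of [5] accepts any matrix, but may stop with a certificate that it is not $P_*(\kappa)$. Todd [6] bounded the expected number of Lemke pivots in sign-invariant models, where termination need not yield a solution.

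The closest results concern other random nonconvex problems. Montanari and Zhou [7] and Huang, Sellke and Sun [8] use stochastic control to describe the limiting empirical distributions that message passing can produce. Accuracy of that kind corresponds to a gap $x^Ts=o(n)$. For random real polynomial systems of moderate degree in $d$ variables, Montanari and Subag [9] solve $d-O(\sqrt{d\log d})$ equations in polynomial time. Problem (P) has no spare dimension.

We prove that, in the Gaussian model, the following hold with probability tending to one.

- After $O(\log^9n)$ full steps we obtain a feasible point with $x^Ts\le1/n$ and at most $\log^{44}n$ nonzero products $x_is_i$. If $\lceil\log^{70}n\rceil$ equations are omitted, we obtain an exact solution (Theorem 3.4).
- With all $n$ equations, an exact solution is found in $\exp(\log^{O(1)}n)$ real operations (Theorem 4.2).
- Problem (P) has $\exp((\alpha_*+o(1))n)$ solutions, where $\alpha_*=\max_u\{\log(2\Phi(u))-u^2/2\}$ and $\Phi$ is the normal distribution function (Theorem 4.4).

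Several ingredients are borrowed. Steering Gaussian increments by a martingale follows [7, 8], and the conditioning argument is of Bolthausen's type [10]. Martingales on curves moving by curvature appear in [11, 12]. Freezing nearly tight coordinates is an idea from discrepancy theory [13]. Our additions include a radial perturbation that lets the step size shrink geometrically, and auxiliary coordinates that couple the iterates exactly to independent diffusions.

Section 2 presents the method and Section 3 analyzes it. Section 4 treats exact solutions, and Section 5 concludes.

We write $G=[Q\ R]$, $z=(x,s)$ and $\ell=\log n$, and assume that $n$ is large. The letters $c,C$ denote positive absolute constants that may change, and "w.h.p." means with probability $1-o(1)$. The Euclidean norm is $|\cdot|$, the orthogonal projector onto $U$ is $P_U$, and $\phi=\Phi'$.

## 2. THE FULL-STEP METHOD FOR THE GAUSSIAN HLCP

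We allow $G$ to have $n-D$ rows, where $D=0$ or $D=\lceil\ell^{70}\rceil$. In both cases $q=G\mathbf e$.

### 2.1. The central path and the new curves

We first show why a different method is needed. If $M$ is a square standard Gaussian matrix and $g$ is an independent standard Gaussian vector, then $\ker[M\ {-g}]$ is a uniformly random line. Hence
$$M^{-1}g\ \text{ has the law of }\ g/|g_0|, \tag{2.1}$$
where $g_0$ is an independent standard normal variable.

**Proposition 2.1.** *Let $D=0$. The pair $\{Q,R\}$ is $P_*(\kappa)$ for some $\kappa$ with probability at most $2^{-n}$. If $\theta\le1/2$ and $\theta\sqrt{n\ell}\to\infty$, the second step of the algorithm of [1], started at $\mathbf e$ with $\mu^0=1$, leaves the nonnegative orthant w.h.p.*

*Proof.* The $P_*(\kappa)$ property forces the diagonal of $-R^{-1}Q$ to be nonnegative. Changing signs of columns of $Q$ shows that all $2^n$ sign patterns of this diagonal are equally likely.

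The first step of the algorithm is zero. The second satisfies $\Delta x+\Delta s=-2b\mathbf e$, where $b=\sqrt{1-\theta}-(1-\theta)\ge\theta/4$. Write $\Delta x=-b\mathbf e+y$. Then $(Q-R)y=b(Q+R)\mathbf e$, and $Q-R$ is independent of $Q+R$. By (2.1), $y$ has the law of $b\sqrt n\,g/|g_0|$, so $\|y\|_\infty>1$ w.h.p. □

We replace the hyperbolas $x_is_i=\mu$ by the curves $\sqrt t\,\gamma$ into which the curve shortening flow deforms the boundary of the quadrant. Such expanding curves are classical [14]. We derive the bounds that we need.

**Lemma 2.2.** *There are $h_0\in(0,\sqrt{2/3}]$ and a unit speed curve $\gamma:\mathbb R\to(0,\infty)^2$, with tangent $\tau$ and normal $\nu$, such that $\gamma(0)=h_0(1,1)/\sqrt2$ and*
$$\tau'=h\nu,\qquad h:=\gamma^T\nu=h_0e^{(h_0^2-|\gamma|^2)/2},\qquad \tfrac12he^{-2-2|\gamma|}\le\min\{\gamma_1,\gamma_2\}\le h. \tag{2.2}$$
*Moreover, $h\le h_0\le|\gamma|$.*

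*Proof.* Put $\tau=(\cos\omega,\sin\omega)$ and $\nu=(-\sin\omega,\cos\omega)$. Solve $\gamma'=\tau$, $\omega'=\gamma^T\nu$ with $\omega(0)=-\pi/4$ and the given $\gamma(0)$. The curve is symmetric in the diagonal, so consider parameters $\lambda\ge0$.

The function $g=\gamma^T\tau$ satisfies $g(0)=0$, $g'=1+h^2$, $h'=-gh$ and $(|\gamma|^2/2)'=g$. This gives the formula for $h$, the last assertion, and
$$h_0e^{-(1+h_0^2)\lambda^2/2}\le h(\lambda)\le h_0e^{-\lambda^2/2}.$$
Thus $\int_0^\infty h$ is continuous in $h_0$ and tends to zero with $h_0$. At $h_0^2=2/3$ it is at least $\sqrt{\pi/5}>\pi/4$. Choose $h_0$ so that it equals $\pi/4$.

Then $\omega=-\int_\lambda^\infty h$, so $\gamma_1$ increases and $\gamma_2=g\sin\omega+h\cos\omega$ decreases to zero. Hence $0<\gamma_2\le h$. Finally,
$$\gamma_2=\int_\lambda^\infty|\sin\omega|\ge\tfrac12|\omega(\lambda+1)|\ge\tfrac12h(\lambda+2),$$
and $|\gamma(\lambda+2)|\le|\gamma(\lambda)|+2$. □

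From now on,
$$T=2/h_0^2,\quad\eta=\ell^{-5},\quad\theta=\ell^{-8},\quad K=\lceil2\ell/\theta\rceil,\quad t_k=(1-\theta)^kT,\quad\Delta_k=\theta t_k.$$
Note that $n^{-2}\le t_K\le Tn^{-2}$. Time $t$ runs downward from $T$, and $|dt|$ denotes elapsed time.

For a planar Brownian motion $B$, define the *reference process* by $\lambda(T)=0$, $A(T)=1$ and
$$d\lambda=\frac{\tau^TdB}{\sqrt t}+\frac{\gamma^T\tau}{2t}|dt|,\qquad dA=\frac{\eta\,\nu^TdB}{\sqrt t\,|\gamma|},\qquad X=\sqrt t\,\gamma(\lambda),\qquad Y=AX.$$
Then $Y(T)=(1,1)$. Itô's formula and (2.2) give
$$dX=\tau\tau^TdB,\qquad dY=\sigma\,dB,\qquad \sigma=A\tau\tau^T+\eta\frac{\gamma}{|\gamma|}\nu^T.$$
Therefore
$$\|\sigma-I\|_F^2=1-2\eta\frac h{|\gamma|}+\eta^2+(A-1)^2. \tag{2.3}$$

Each pair $(x_i,s_i)$ will follow its own copy $Y_i$. The quantity (2.3) is the cost of steering that pair, and each active pair supplies about one dimension to pay for it. The negative term provides the surplus that lets the steps shrink.

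### 2.2. The new search directions

The subspace $\ker G$ is uniformly distributed. We can therefore generate a standard Gaussian matrix $H^\circ\in\mathbb R^{2n\times(n+D)}$ with range $\ker G$. To do so, multiply an orthonormal basis by a Haar orthogonal matrix and by $(M^TM)^{1/2}$, where $M$ is an independent Gaussian matrix of the same size as $H^\circ$. Append $K$ independent Gaussian rows, numbered $0,\dots,K-1$, and call the result $H$.

We maintain subspaces $V_k\subseteq\mathbb R^{n+D}$ and $W_k\subseteq\mathbb R^{2n+K}$, initially the whole spaces. Step $k$ receives coordinate sets $Z_k\subseteq Z_{k+1}$, a correction $\rho^k\in\mathbb R^{2n}$ vanishing on $Z_k$, an integer $m_k>0$ and a variance $\Delta$. It proceeds as follows.

1. Extend $\rho^k$ to $r^k=(\rho^k,u^k)$. Set $u^k_k=\sqrt{\theta m_k\Delta_k}$ and $u^k_l=0$ for $l>k$. Determine the entries with $l<k$ successively from $r^k\perp r^l$.
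2. Put $W_{k+1}=\{w\in W_k:w_{Z_{k+1}}=0,\ w\perp r^k\}$ and $U=W_k\cap W_{k+1}^\perp$. Then $r^k\in U$.
3. Find the shortest $a\in V_k$ with $P_UHa=r^k$. Declare failure if $|a|^2\ge\Delta$.
4. In $V'=V_k\cap\ker P_UH$, choose $a'$ uniformly subject to $|a|^2+|a'|^2=\Delta$. Put $V_{k+1}=V'\cap a'^\perp$ and replace $z$ by $z+H^\circ(a+a')$.

The *history* consists of $P_UH|_{V_l}$, $a'$ and $H(a+a')$ from the earlier steps $l$, together with the independent random choices described below. The inputs of a step will depend only on the history.

**Lemma 2.3.** *Suppose that $\dim U<\dim V_k$. Given the history, $|r^k|^2/|a|^2$ is $\chi^2$-distributed with at least*
$$n+D-|Z_{k+1}|-2k \tag{2.4}$$
*degrees of freedom. If the step succeeds, then $H(a+a')=r^k+\zeta^k$, where $\zeta^k$ is conditionally $N(0,\Delta P_{W_{k+1}})$.*

*Proof.* Assume inductively that, given the history, $H|_{V_k}$ is a standard Gaussian map into $W_k$. Its components in $U$ and $W_{k+1}$ are independent.

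Choose an orthonormal basis of $U$ beginning with $r^k/|r^k|$. Then $|r^k|/|a|$ is the distance from the first row of $P_UH|_{V_k}$ to the span of the other rows. Its square is $\chi^2$-distributed with $\dim V_k-\dim U+1$ degrees of freedom. Now (2.4) follows from $\dim U\le|Z_{k+1}\setminus Z_k|+1$ and $\dim V_{k+1}=\dim V_k-\dim U-1$.

The vector $a+a'$ has squared norm $\Delta$ and is orthogonal to $V_{k+1}$. Both are chosen independently of $P_{W_{k+1}}H|_{V_k}$. This gives the law of $\zeta^k$ and continues the induction. □

After a step with variance $\Delta_k$, draw an independent $\bar\zeta^k\sim N(0,\Delta_k(I-P_{W_{k+1}}))$. Given the past, $\zeta^k+\bar\zeta^k$ has law $N(0,\Delta_kI)$. Use its first $2n$ entries as the increments of $B_1,\dots,B_n$ from $t_k$ to $t_{k+1}$, and interpolate by independent Brownian bridges. After a failure, or after the loop below ends, continue with fresh increments. **The $n$ reference processes are then exactly independent and identically distributed.**

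### 2.3. Generic full-step algorithm

The *minor* coordinate of pair $i$ is the one in which $X_i$ is smaller. The other is its *major* coordinate. The set of active pairs is $I_k$, and $m_k=|I_k|$.

> **Algorithm 1**
>
> **Input:** $G$ and $D$.
>
> **begin** $z:=\mathbf e$; $I_0:=\{1,\dots,n\}$; $Z_0:=\emptyset$; $k:=0$.
>
> **while** $m_k>\ell^{44}$
> - Retire as many pairs $i\in I_k$ with $|X_i(t_k)|\ge100\sqrt{\ell t_k}$ as possible, up to $\lfloor\theta m_k\rfloor$, in order of index. The remaining pairs form $I_{k+1}$. Add the minor coordinates of the retired pairs to $Z_k$ to obtain $Z_{k+1}$.
> - Set $\rho^k:=-z$ on $Z_{k+1}$, $\rho^k:=Y(t_k)-z$ on the other coordinates of pairs in $I_k$, and $\rho^k:=0$ elsewhere.
> - Take step $k$ with variance $\Delta_k$, advance the reference processes, and increase $k$.
>
> **end while**
>
> **Closing step.** Set $\rho^k:=Y(t_k)-z$ on the pairs in $I_k$ and $\rho^k:=0$ elsewhere.
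> - If $D=0$, let $J$ consist of the minor coordinates of the pairs $i\in I_k$ with $h_i(t_k)<\ell^{-2.1}$.
> - If $D>0$, let $J$ consist of all minor coordinates of pairs in $I_k$, and reset $\rho^k:=-z$ on $J$.
>
> Take step $k$ with $Z_{k+1}:=Z_k\cup J$ and variance $\ell^{-5.8}t_k$. Return $z$. **end**

Every iterate satisfies $Gz=q$. Intermediate iterates may have negative entries.

## 3. ANALYSIS OF THE ALGORITHM

We first count the active pairs, then show that no step fails, and finally derive the iteration bound. Each concentration estimate in this section fails with probability at most $n^{-5}$, so all of them hold together w.h.p.

### 3.1. The active pairs

Put $\Theta(t)=\mathbb E\exp(-|X(t)|^2/2t)$. By (2.2), this is a constant multiple of $\mathbb Eh$. The next lemma uses a form of Huisken's monotonicity computation [15].

**Lemma 3.1.** *For $t_K\le t\le t'\le T$,*
$$(t/t')^{5/6}\le\frac{\Theta(t)}{\Theta(t')}\le(t/t')^{1/2},\qquad \mathbb P\big(|X(t)|\le200\sqrt{\ell t}\big)\le C\ell^2\Theta(t).$$

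*Proof.* For $b\ge0$, let $\Psi_b(t)=\exp(-|X(t)|^2/2(t+b))$. By Itô's formula, its drift is
$$-\frac12\Big(\frac1{t+b}+\frac{th^2}{(t+b)^2}\Big)\Psi_b\,|dt|.$$
Taking $b=0$ and using $0\le h^2\le2/3$ gives the first assertion.

If $\ell^2t>T$, then $\ell^2\Theta(t)\ge c$ and the second assertion is trivial. Otherwise take $b=\ell t$ and $t'=\ell^2t$. By the sign of the drift and Jensen's inequality, the probability is at most
$$C\,\mathbb E\Psi_b(t)\le C\,\mathbb E\Psi_b(t')\le C\,\Theta(t')^{\ell/(\ell+1)}\le C\Theta(t')\le C\ell^2\Theta(t).$$
The third inequality uses $\Theta(t')\ge cn^{-2}$. □

The sets $I_k$ depend only on the reference processes. Let $\bar k$ be the first index with $m_k\le\ell^{44}$.

**Lemma 3.2.** *W.h.p., $\bar k<K$ and $|A_i-1|\le C\eta\ell$ on $[t_K,T]$ for all $i$. Moreover,*
$$cn\Theta(t_k)\le\sum_{i\in I_k}h_i(t_k)\le m_k\le C\ell^2n\Theta(t_k)\qquad(k\le\bar k), \tag{3.1}$$
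$$\sum_{i\in I_{k+1}}\int_{t_{k+1}}^{t_k}\|\sigma_i-I\|_F^2\,dt\le(1-20\theta)m_{k+1}\Delta_k\qquad(k<\bar k). \tag{3.2}$$

*Proof.* The quadratic variation of $A_i$ is at most $C\eta^2\ell$. That of each coordinate of $X_i$ after time $t_k$ is at most $t_k$. The exponential martingale inequality gives the bound on $A_i$, and shows that $X_i$ moves by at most $10\sqrt{\ell t_k}$ after time $t_k$. Consequently, a retired pair has $h_i\le n^{-100}$ at all later times.

Consider the indices with $n\Theta(t_k)\ge\ell^{41}$. Chernoff's inequality gives the first bound in (3.1), and the second holds because $h<1$. By Chernoff's inequality and Lemma 3.1, at most $C\ell^2n\Theta(t_k)$ pairs are ineligible for retirement.

Either all eligible active pairs are retired, or
$$m_{k+1}=m_k-\lfloor\theta m_k\rfloor\le(1-\theta)^{5/6}m_k.$$
In both cases the last bound in (3.1) follows by induction from Lemma 3.1. Since $n\Theta(t_K)\le1$, the last index under consideration is smaller than $K$, and there $n\Theta(t_k)\le2\ell^{41}$. The loop has therefore ended by that index.

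The variables $\Delta_k^{-1}\int_{t_{k+1}}^{t_k}h_i/|\gamma_i|\,dt$ are independent and lie in $[0,1]$. Since $h\le n^{-7}$ when $|\gamma|\ge4\sqrt\ell$, their mean is at least $c\Theta(t_k)/\sqrt\ell$. Their sum over $I_{k+1}$ is thus at least $cm_k\ell^{-5/2}$. By (2.3), the average integrand in (3.2) is at most
$$1-c\ell^{-7.5}+C\ell^{-8}\le1-20\theta.\qquad\square$$

### 3.2. Admissibility of the full step

Let a hat denote division by $\sqrt{m_k\Delta_k}$, as in $\hat\rho^k$, $\hat u^k$ and $\hat r^k$.

**Lemma 3.3.** *W.h.p. no step of the loop fails. For some $\delta=C\ell^{-17.5}\le\theta/(4K)$ and all $l<k\le\bar k$,*
$$|\hat r^k|^2\le1-8\theta,\qquad|\hat u^k_l|\le2\delta/\sqrt\theta. \tag{3.3}$$
*For $k=\bar k$, these bounds refer to the correction before any reset on $J$.*

*Proof.* We have $\rho^0=0$ and $|\hat r^0|^2=\theta$. Suppose that the steps before $k\ge1$ have succeeded. Then $z$ vanishes on $Z_k$, and $z=Y(t_{k-1})+\zeta^{k-1}$ on the pairs in $I_k$.

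Let $M^k$ have blocks $\int(\sigma_i-I)\,dB_i$, taken from $t_{k-1}$ to $t_k$, for $i\in I_k$, and zero blocks otherwise. The difference $\rho^k-M^k$ consists of $\bar\zeta^{k-1}$ on these pairs and the negatives of the minor entries of $Y$ on the pairs being retired. The latter are at most $n^{-90}$ in absolute value, by (2.2). Outside $Z_k$, the vector $\bar\zeta^{k-1}$ is isotropic Gaussian in a space of dimension at most $k$. Hence
$$|\rho^k-M^k|\le C\sqrt{K\Delta_k}.$$

Truncate $A_i$ to $[0,2]$ in $\sigma_i$, which changes nothing on the event of Lemma 3.2. The integrands are now bounded. The set $I_k$ and the vectors $\rho^l$, $l<k$, are known before the increments in $M^k$ are drawn. Therefore
$$|\langle M^k,\rho^l\rangle|\le C\sqrt{\ell\Delta_k}\,|\rho^l|.$$
Conditionally on the same information, the variables $|M^k_i|^2-\int\|\sigma_i-I\|_F^2\,dt$ are independent, centered and subexponential with scale $C\Delta_k$. Bernstein's inequality and (3.2) give
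$$|M^k|^2\le(1-20\theta)m_k\Delta_{k-1}+C\Delta_k\sqrt{m_k\ell}.$$
Since $m_k\ge\ell^{44}/2$ and $K\le3\ell^9$, we conclude that
$$|\hat\rho^k|^2\le1-10\theta,\qquad|\langle\hat\rho^k,\hat\rho^l\rangle|\le\delta.$$

The condition $r^k\perp r^l$ reads
$$\sqrt\theta\,\hat u^k_l=-\langle\hat\rho^k,\hat\rho^l\rangle-\sum_{j<l}\hat u^k_j\hat u^l_j. \tag{3.4}$$
By induction, the right side is at most $\delta+4K\delta^2/\theta\le2\delta$ in absolute value. Thus $|\hat u^k|^2\le\theta+\delta\le2\theta$, which proves (3.3).

In the loop, (2.4) is at least $m_{k+1}-2k\ge(1-2\theta)m_k$. The $\chi^2$ variable of Lemma 2.3 therefore exceeds $(1-3\theta)m_k$. By (3.3), $|a|^2<\Delta_k$. □

### 3.3. Iteration bound

**Theorem 3.4.** *Let $G\in\mathbb R^{(n-D)\times2n}$ be standard Gaussian and $q=G\mathbf e$. W.h.p., Algorithm 1 stops after $O(\log^9n)$ steps with $z=(x,s)\ge0$ and $Gz=q$, and the following hold.*

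*(a) If $D=0$, at most $\ell^{44}$ products $x_is_i$ are nonzero, and $x^Ts\le\ell^{97}n^{-6/5}\le1/n$.*

*(b) If $D=\lceil\ell^{70}\rceil$, then in every pair one coordinate is zero and the other is at least $n^{-2}$.*

*Proof.* Write $m=m_{\bar k}$ and $t=t_{\bar k}$. We first check that the closing step succeeds.

Let $D=0$. By (3.1), at least $cm\ell^{-2}$ active pairs have $h_i\ge\ell^{-2.1}$. Hence (2.4) is at least $cm\ell^{-2}$. By (3.3), $|a|^2\le C\ell^2\theta t<\ell^{-5.8}t$.

Let $D>0$. After the reset, $|\rho^{\bar k}|^2\le Cmt$. By (3.3), the matrix of the triangular system (3.4) differs from $\sqrt\theta I$ by at most $2K\delta/\sqrt\theta\le\sqrt\theta/2$ in norm. Thus
$$|r^{\bar k}|^2\le CKmt/\theta\le C\ell^{61}t.$$
Since (2.4) is at least $D-2K$, we get $|a|^2\le C\ell^{-9}t<\ell^{-5.8}t$.

Next consider a pair retired in step $k$. Its minor coordinate is zero. Its major coordinate equals the major entry of $Y_i(t_k)$, which is at least $50\sqrt{\ell t_k}$, plus entries of $\zeta^k,\dots,\zeta^{\bar k}$. These are conditionally centered Gaussian variables whose variances have deterministic bounds summing to at most $t_k$. The coordinate therefore ends above $40\sqrt{\ell t_k}$.

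On the active pairs, the closing noise vanishes on $J$ and is at most $10\ell^{-2.4}\sqrt t$ elsewhere. All major entries of $Y(t)$ exceed $c\sqrt t$, and $t\ge n^{-2}$. This proves (b).

In case (a), a pair with $h_i\ge\ell^{-2.1}$ has $|\gamma_i|\le C\sqrt{\log\ell}$. By (2.2), its minor entry of $Y(t)$ exceeds $\ell^{-2.2}\sqrt t$. Hence $0\le z\le2Y(t)$ on all active pairs, and $x_is_i\le Ct\,h_i|\gamma_i|\le Ct$. Finally, Lemma 3.1 and (3.1) give $t\le C(m/n)^{6/5}$, so $x^Ts\le Cm^{11/5}n^{-6/5}$. □

**Remark 3.5.** We count real operations, with square roots, Gaussian samples and the constant $h_0$ available. The linear algebra of a step costs $O(n^3)$.

In the time variable $\log(T/t)$, the equations for $(\lambda,A)$ have globally Lipschitz coefficients and horizon $O(\ell)$. Euler's scheme with polynomially many points, together with numerical integration of $\gamma$, therefore gives all reference values within $n^{-20}$ w.h.p. We take nonnegative approximations. They depend only on the history, and their errors are absorbed by the bound on $\rho^k-M^k$ and the margins in the thresholds. Thus Algorithm 1 runs in polynomial time.

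## 4. EXACT SOLUTIONS

### 4.1. Restoring the omitted equations

Let $D=\lceil\ell^{70}\rceil$. Each output in Theorem 3.4(b) lies in a $D$-dimensional polyhedron of solutions of the first $n-D$ equations. We show that enough of these polyhedra meet the last $D$ equations. The tilting below is in the spirit of Eldan's measure decompositions [16].

**Lemma 4.1.** *Let $\Pi$ be a probability measure on pairs $(w,E)$, where $w\in\mathbb R^{2n}$, $|w|\le1$, and $E$ is a $D$-dimensional subspace with $\operatorname{dist}(w,E)\ge c$. Suppose that $w$ lies in any given ball of radius $\theta$ with probability at most $e^{-\sqrt n}$. Let $G''\in\mathbb R^{D\times2n}$ be standard Gaussian. Then w.h.p.*
$$\Pi\{G''(w+y)=0\text{ for some }y\in E\text{ with }|y|\le n^{-3}\}\ge\exp(-\ell^C).$$

*Proof.* Put $L=6\sqrt D/\theta$ and $\Lambda=L^{13}$. Let $b$ maximize
$$\log\int e^{\Lambda b^Tw}\,d\Pi-\Lambda|b|^2/2,$$
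and let $\Pi_1$ be the probability measure proportional to $e^{\Lambda b^Tw}\Pi$. Its mean is $b$, so $|b|\le1$ and $\Pi_1\le e^{2\Lambda}\Pi$. Comparing $b$ with $b+y/\Lambda$ gives
$$\int e^{y^T(w-b)}\,d\Pi_1\le e^{|y|^2/2\Lambda}\qquad\text{for all }y. \tag{4.1}$$

Choose a unit vector $b_0$ with $b\in\mathbb Rb_0$, and let $w^\perp$ be the component of $w$ orthogonal to it. By (4.1) in direction $b_0$ and the assumption on balls, $\Pi_1\{|w^\perp|\ge\theta/2\}\ge1/2$. Let $\Pi_2$ be $\Pi_1$ conditioned on this event. For two independent samples from $\Pi_2$, let $\varrho$ be the cosine between their components $w^\perp$. By (4.1),
$$\Pi_2^{\otimes2}\{|\varrho|>L^{-3}\}\le4e^{-L^5/2}. \tag{4.2}$$

Condition on $G''b_0$, whose norm is at most $2\sqrt D$ w.h.p. Let $\mathcal E_w$ be the event $|G''w|\le e^{-2L^2}$, and let $p_w$ be its conditional probability. This event places the standard Gaussian vector $G''w^\perp/|w^\perp|$ in a ball of radius at least $e^{-2L^2}$, contained in the ball of radius $L$ about zero. Hence
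$$p_w\ge ve^{-L^2/2}\ge e^{-L^4},$$
where $v$ is $(2\pi)^{-D/2}$ times the volume of a ball of radius $e^{-2L^2}$.

For $|\varrho|\le1/2$ and arguments of norm at most $L$, the joint density of two such Gaussian vectors is at most $e^{3|\varrho|L^2}$ times the product of their densities. By (4.2), the variable $S=\int p_w^{-1}1_{\mathcal E_w}\,d\Pi_2$ has conditional mean one and second moment at most $e^{3/L}+4e^{L^4-L^5/2}$. Thus $S\to1$ in probability.

Call $E$ bad if the least singular value of $G''|_E$ is below $e^{-L^2}$. Unconditionally, this has probability at most $D^{3/2}e^{-L^2}$. Given $G''|_E$, the event $\mathcal E_w$ has probability at most $C^Dv$, because $\operatorname{dist}(w,E)\ge c$. So on the event $|G''b_0|\le2\sqrt D$, bad pairs contribute at most $C^De^{-L^2/2}=o(1)$ to $S$ in expectation.

W.h.p., the pairs that satisfy $\mathcal E_w$ and are not bad therefore have $\Pi$-measure at least $\frac14e^{-2\Lambda-L^4}$. Each of them admits a correction $y\in E$ with $|y|\le e^{-L^2}$. □

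**Theorem 4.2.** *Let $Q,R\in\mathbb R^{n\times n}$ be independent standard Gaussian matrices and $q=Q\mathbf e+R\mathbf e$. A randomized algorithm finds an exact solution of (P) w.h.p. in $\exp(\log^{O(1)}n)$ real operations.*

*Proof.* Split $G$ into its first $n-D$ rows $G'$ and its last $D$ rows $G''$. Run Algorithm 1 repeatedly on $G'$. After each run, solve $Gz=q$ on the support of the output and test the result for nonnegativity.

Call a run good if the conclusion of Theorem 3.4(b) holds, all singular values of $H^\circ$ lie in $[c\sqrt n,C\sqrt n]$, and the vector $a'_0$ of the first step satisfies $|a'_0|^2\ge\theta$. A run is good w.h.p. The last condition follows from $|\hat r^0|^2=\theta$ and $\Delta_0\ge3\theta$. So w.h.p. $G'$ is such that a run is good with conditional probability at least $1/2$. Fix such a $G'$.

We have $z-\mathbf e=H^\circ\mathbf a$, where $\mathbf a$ is the sum of the mutually orthogonal vectors $a,a'$ of all steps. Thus $|\mathbf a|^2\le T$. Choose a constant $C_0$ so that $w=(z-\mathbf e)/(C_0\sqrt n)$ has norm at most one in every good run.

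Let $E$ consist of the vectors in $\ker G'$ that vanish where $z$ does. Almost surely $\dim E=D$. Since $z-\mathbf e$ equals $-1$ on those $n$ coordinates, $\operatorname{dist}(w,E)\ge1/C_0$.

Suppose that $w$ lies in a given ball of radius $\theta$. Then $\mathbf a$ lies within $C\theta$ of a vector $y$ determined by $H$ and the ball, with $|y|\le C$. Since $\mathbf a^Ta'_0=|a'_0|^2$, we get $y^Ta'_0/|a'_0|\ge\sqrt\theta/2$. Given $H$, the direction of $a'_0$ is uniform in a space of dimension at least $n$. This event therefore has probability at most $e^{-c\theta n}$.

Lemma 4.1 now applies to the law of $(w,E)$ in a good run. The correction it supplies moves $z$ by less than $n^{-2}$, and so yields a solution of (P) with the same support. Hence, w.h.p. over $G$, each run succeeds with probability at least $\frac12\exp(-\ell^C)$, and $\exp(2\ell^C)$ runs suffice. □

### 4.2. The number of solutions

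Let $\Gamma$ be the boundary of the nonnegative quadrant, with arclength measure. Put
$$f(a,b)=e^{-a^2/2}\Phi(b)+e^{-b^2/2}\Phi(a).$$
For $y\in\mathbb R^2$ and $\delta>0$,
$$\int_\Gamma\delta^{-1}\phi(|z-y|/\delta)\,dz=f(y/\delta). \tag{4.3}$$

The function $\psi=\phi/\Phi$ satisfies $-1<\psi'<0$, and $\partial_af=e^{-a^2/2}\Phi(b)(\psi(b)-a)$. So $f$ has a single critical point $p=(u_*,u_*)$, where $u_*=\psi(u_*)\approx0.506$, and its Hessian there is negative definite. Also $\limsup f\le1$ at infinity, while $f(u,u)>1$ for small $u>0$. Therefore, with $f_*=f(p)=e^{\alpha_*}$,
$$f(y)\le f_*\big(1-c\min\{1,|y-p|^2\}\big). \tag{4.4}$$
The same constant $\alpha_*$ governs the expected number of local optima in the Sherrington–Kirkpatrick model [17].

Scaling $q$ does not change the number of solutions, so for the lower bound we take $q=u_*G\mathbf e$ and write $w=z-u_*\mathbf e$. Draw the $n$ pairs of $z$ independently with density $\phi(|\cdot-p|)/f_*$ on $\Gamma$. Differentiating (4.3) in $\delta$ at $y=p$, $\delta=1$ shows that $\mathbb E|w|^2=n$.

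Let $\Pi$ be this law conditioned on $\big||w|^2-n\big|\le\sqrt n$, an event of probability at least $c$. Its density on $\Gamma^n$ is at most
$$d_n=e^{C\sqrt n}(2\pi e)^{-n/2}f_*^{-n}.$$
Let $\varrho$ now denote the cosine between two samples $w,w'$.

**Lemma 4.3.** *For $0\le r<1$ and $\delta=\sqrt{1-r^2}$,*
$$\Pi^{\otimes2}\{|\varrho|\ge r\}\le\delta^{n-1}e^{C\sqrt n-cnr^2}.$$

*Proof.* If $|\varrho|\ge r$, then $|w'-\beta w|\le\delta|w'|$ for one of $\beta=\pm r|w'|/|w|$. Round $\beta$ to a $(\delta/n)$-net of $\{r/2\le|\beta|\le2r\}$, which has at most $Cn/\delta$ points. Then $|w'-\beta w|^2\le\delta^2(n+C\sqrt n)$.

The indicator of this inequality is at most $\exp(n/2+C\sqrt n-|w'-\beta w|^2/2\delta^2)$. By (4.3) and the density bound, its integral over $w'$ is at most
$$e^{C\sqrt n}\delta^n\prod_{i=1}^n\frac{f((p+\beta w_i)/\delta)}{f_*},$$
where $w_i$ is the $i$th pair of $w$. The two entries of the $i$th argument differ by at least $r|x_i-s_i|/2$. By (4.4), each factor has mean at most $1-cr^2$ under the product law. Sum over the net. □

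**Theorem 4.4.** *Under the assumptions of Theorem 4.2, the number $N$ of solutions of (P) satisfies $|\log N-\alpha_*n|\le n^{0.6}$ w.h.p.*

*Proof.* On each of the $2^n$ complementary supports, the solution of $Gz=G\mathbf e$ has the law of $\mathbf e+\sqrt n\,g/|g_0|$, by (2.1). Hence
$$\mathbb EN=\mathbb E\big(2\Phi(|g_0|/\sqrt n)\big)^n\le C\sqrt n\,f_*^n,$$
and Markov's inequality gives the upper bound.

For the lower bound we expose the rows $g_1,\dots,g_n$ of $G$ in turn, as is done for perceptrons in [18]. Put
$$\varepsilon=e^{-n^{0.58}},\qquad \chi_j(w)=\frac{1\{|g_j^Tw|\le\varepsilon|w|\}}{2\Phi(\varepsilon)-1},\qquad S_k=\int\chi_1\cdots\chi_k\,d\Pi,$$
and let $\Pi_k=S_k^{-1}\chi_1\cdots\chi_k\,\Pi$.

*Step 1: cosines remain small.* Bounding the bivariate normal density gives
$$\mathbb E\chi_j(w)\chi_j(w')\le b(\varrho):=\frac{e^{\varepsilon^2}}{\max\{\sqrt{1-\varrho^2},\ \varepsilon/2\}}.$$
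Divide the range of $\sqrt{1-\varrho^2}$ at the points $(1-1/n)^j\ge\varepsilon$, and apply Lemma 4.3 to each piece. Since $\log(1/\varepsilon)=o(n)$, this yields $\int b^ne^{c_1n\varrho^2}d\Pi^{\otimes2}\le e^{C\sqrt n}$ for some $c_1>0$. As $b\ge1$, Markov's inequality shows that w.h.p., for all $k<n$,
$$S_k^2\int b(\varrho)\,e^{c_1n\varrho^2}\,d\Pi_k^{\otimes2}\le e^{C\sqrt n}. \tag{4.5}$$

*Step 2: the effect of one row.* Call $k$ regular if (4.5) holds and $S_k\ge e^{-n^{0.55}}$. For regular $k$, the variable $y_k=S_{k+1}/S_k-1$ has conditional mean zero. Splitting the integral at $c_1n\varrho^2=C\sqrt n+2\log^+(1/S_k)+\ell$ gives
$$\mathbb E_ky_k^2\le\int(b-1)\,d\Pi_k^{\otimes2}\le\frac Cn\big(\sqrt n+\log^+(1/S_k)\big). \tag{4.6}$$

We claim also that $\mathbb E_ky_k^{12}\le Cn^{-6/5}$. Write this moment as an integral over twelve samples from $\Pi_k$. By (4.5), the tuples with some cosine above $n^{-1/5}$ in absolute value contribute at most $C\varepsilon^{-12}e^{-cn^{0.6}}$, which is negligible.

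For every other tuple, with cosine matrix $\Sigma$, the integrand equals
$$\sum_{F\subseteq\{1,\dots,12\}}(-1)^{|F|}(\det\Sigma_{FF})^{-1/2}+O(\varepsilon^2).$$
The sum vanishes whenever one sample is orthogonal to all the others. Each monomial of its Taylor series in the cosines therefore involves all twelve indices and has degree at least six. This proves the claim. Consequently, w.h.p. $y_k\ge-1/2$ at every regular index.

*Step 3: $S_n\ge e^{-n^{0.55}}$ w.h.p.* Stop at the first irregular index, or just after the first $y_k<-1/2$, and set the remaining $y_k$ to zero. Put
$$L_k=\sum_{j<k}(y_j^2-y_j),\qquad v_k=\sum_{j<k}\mathbb Ey_j^2.$$
Then $\mathbb E|L_k|\le v_k+\sqrt{v_k}$. Up to the stopping index, $\log(1/S_k)\le L_k$ provided that all earlier $y_j$ are at least $-1/2$. Hence (4.6) gives $v_{k+1}\le v_k+C(\sqrt n+v_k)/n$, and so $v_n\le C\sqrt n$. Thus $L_n<n^{0.55}$ w.h.p. Together with Steps 1 and 2, this excludes stopping and proves the assertion.

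*Step 4: passage to exact solutions.* Let $J$ be the support of $z\in\Gamma^n$, and let $G_J$ be the corresponding square submatrix. Call $z$ bad if one of the following is below $\varepsilon^{1/3}$: the least entry of $z_J$, the least singular value of $G_J$, or $|\det G_J|/\sqrt{n!}$.

The first event has $\Pi$-measure at most $Cn\varepsilon^{1/3}$. Given $Gw$, the rows of $G_J$ are independent Gaussian vectors with covariance $I-w_Jw_J^T/|w|^2$. Its eigenvalues are one, except for $nu_*^2/|w|^2\ge c$. Bounding the distance from each row to the span of the others shows that the second event has conditional probability at most $Cn^{3/2}\varepsilon^{1/3}$.

After normalizing the covariance, the successive row distances stochastically dominate $\chi$ variables with $n,n-1,\dots,1$ degrees of freedom. Thus $\mathbb E(|\det G_J|^{-1/2}\mid Gw)\le n^C(n!)^{-1/4}$, which controls the third event. Altogether, bad points contribute at most $n^C\varepsilon^{1/6}$ to $\mathbb ES_n$. W.h.p. the other points contribute at least $\frac12e^{-n^{0.55}}$ to $S_n$.

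For such a point, $|G_J^{-1}Gw|\le2n\varepsilon^{2/3}<\varepsilon^{1/3}$, so $J$ is the support of an exact solution. By a change of variables, this support contributes to $S_n$ at most
$$\frac{d_n\big(2\varepsilon\sqrt{n+\sqrt n}\big)^n}{|\det G_J|\,(2\Phi(\varepsilon)-1)^n}\le\frac{f_*^{-n}}{\varepsilon}.$$
Therefore $N\ge\varepsilon^2f_*^n$ w.h.p. □

## 5. CONCLUDING REMARKS

With Gaussian entries, the random test problem of [1] lies outside every class $P_*(\kappa)$ w.h.p. It nevertheless has exponentially many solutions, and polylogarithmically many full steps reduce its gap below $1/n$.

The results are asymptotic. The logarithmic exponents have not been optimized, the proofs require extremely large $n$, and we make no claim about practical performance. For all $n$ equations our exact algorithm is quasi-polynomial, and we do not prove a polynomial bound. Non-Gaussian entries and other starting points are not covered.
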